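\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\et{\textit{et al.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Capacity Loss of Minimum-Hop Routing in Random Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gupta--Kumar capacity is attained with routes that follow straight lines, whereas protocols and simulations commonly use minimum-hop routes. We show that the two obey different scaling laws. For $n$ uniform nodes in a unit square and a range $r$ with $40\leq nr^2\leq n^{o(1)}$, minimum-hop routing sustains a common per-flow rate of at most $n^{-3/5+o(1)}$, instead of $n^{-1/2+o(1)}$. This holds with high probability, for every MAC protocol and every way of splitting traffic among tied routes. Suppose that routes may be longer than minimal by a factor $1+\sigma$, where $\sigma\leq1$. Then connected pairs far from each other and from the boundary recover the exponent $1/2$ if and only if $\sigma=n^{-o(1)}$. As an application, we consider minimum-hop routing over Aloha or idealized CSMA/CA, at the smallest range connecting all flows. At any sustainable common rate, the average fraction of non-empty buffers is at most $n^{-1/10+o(1)}$.
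\end{abstract}

\section{Introduction}
The theory and the practice of multi-hop networks route packets differently. In the construction of Gupta and Kumar~\cite{GK}, a packet follows the straight segment from its source to its destination, and each of $n$ flows obtains a rate of order $1/\sqrt{n\log n}$. In practice, a packet often takes a path with the fewest hops. Such a path looks straight from afar, so it is customary to identify the two. This is how the load of shortest-path routing is computed by, e.g., Hyyti\"a and Virtamo~\cite{HV} and Popa~\et~\cite{Popa}. The resulting penalty is a constant factor, caused by the crowded center of the network.

An experiment of Ciucu~\et~\cite[Section II-B, Example 2]{Ciucu} gives a reason for doubt. They simulated a random network with minimum-hop routes at its maximal rate, and measured the fraction $1-f(n,T)$ of non-empty buffers over a time span $T$. This fraction was small and fell as $n$ grew, and they left its general behavior open. A network which is fully loaded while most of its relays are idle is balancing its traffic poorly. We therefore ask: \textit{does minimum-hop routing attain the Gupta--Kumar scaling at all?}

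The answer is negative. For a range $r$ with $40\leq nr^2\leq n^{o(1)}$, which includes the usual choice $nr^2=\Theta(\log n)$, we prove that the following hold with high probability.
\begin{enumerate}
\item[C1.] Minimum-hop routing sustains a common rate of at most $n^{-3/5+o(1)}$. The bound uses only that each node has a finite rate, so no scheduling, tie-breaking or splitting among tied routes avoids it.

\item[C2.] Routes of stretch $1+\sigma$, where $0\leq\sigma\leq1$, give a rate between
\[
n^{-1/2-o(1)}\max\{\sigma,n^{-1/4}\}^{3/2}\quad\textrm{and}\quad n^{-1/2+o(1)}\max\{\sigma,n^{-2/5}\}^{1/4}~.
\]
The lower bound concerns the connected pairs whose endpoints are at least $1/\log n$ away from each other and from the boundary.

\item[C3.] In the setting of the experiment from~\cite{Ciucu}, at any sustainable rate, $1-f(n,T)\leq n^{-1/10+o(1)}$ for all $T\geq1$.
\end{enumerate}
Under the Protocol Model we also show that a polynomial loss, with an unspecified exponent, persists for every choice of the range.

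To our knowledge, no polynomial loss was known for this model. Gao and Zhang~\cite{GZ} obtained tradeoffs between stretch and load for worst-case node placements. For random placements, Hobby and Tucci~\cite{HT} measured the congestion of shortest paths by simulation.

Our tools come from first-passage percolation, where geodesics are expected to merge onto a sparse set of highways. The closest results are the following. Basu, Hoffman and Sly~\cite{BHS}, following a heuristic of Newman, showed that disjoint geodesics are rare in an exactly solvable lattice model. We borrow two of their ideas: the use of the BK inequality, and the replacement of many nearby endpoints by a single pair. Basu, Sidoravicius and Sly~\cite{BSS} proved concentration at the scale of the standard deviation for a class of rotationally invariant models, among which they list geometric graphs of fixed density. Our Lemma~\ref{lem:scale} is a weak form of that result, and like them we work at an extremal scale. The exponent $1/5$ in Lemma~\ref{lem:fluct} comes from the arguments of Newman and Piza~\cite{NP} and Licea~\et~\cite{LNP}. More recent preprints give further fluctuation bounds for Riemannian models~\cite{ABR,BSS2} and exclude doubly infinite geodesics on the planar lattice~\cite{OAI}.

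A capacity bound needs more than these results provide. The node degree grows with $n$, hop counts have many ties, and we must control all fractional flows along all nearly shortest paths. We therefore give a direct proof. Its main external inputs are three standard results, namely Talagrand's inequality, the Mecke formula and the BK inequality, each stated where it is used.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:metric} extends the hop count to a metric, and Section~\ref{sec:fluct} studies its fluctuations. The capacity bounds are proved in Section~\ref{sec:cap} and applied in Section~\ref{sec:app}. Section~\ref{sec:concl} lists what remains open.

\section{On the Limitations of the Straight-Line Model}\label{sec:model}
Place $n$ nodes independently and uniformly in a unit square, and join two nodes when their distance is at most $r$. Call the resulting graph $G$. Each node picks a destination independently and uniformly among the other nodes. We measure lengths in units of $r$. The nodes then have density $d=nr^2$ in a square $Q$ of side $L=\sqrt{n/d}$. Unless stated otherwise,
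\begin{equation}
40\leq d\leq n^{o(1)}~,\qquad\textrm{so that}\qquad L=n^{1/2-o(1)}~.\label{eq:d}
\end{equation}
Links have rate one. In the Protocol Model~\cite{GK}, a transmission succeeds if no other transmitter is within a fixed distance, larger than one, of the receiver.

We write $A\lesssim B$ for $A\leq n^{o(1)}B$. An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. The letters $C$ and $c$ denote positive constants which may change from line to line, $n$ is large, and
\[
\kappa=\log^7 n~.
\]
Our estimates hold along every sequence of parameters satisfying Eq.~(\ref{eq:d}). They are thus uniform in $d$ up to any given bound $n^{o(1)}$.

\subsection{Capacity under a Stretch Constraint}
Two nodes form a \textit{bulk pair} if they are at least $L/\log n$ away from each other and from the boundary of $Q$. With high probability, all but $o(n)$ source-destination pairs are bulk pairs. For $\sigma\in[0,1]$, a \textit{$\sigma$-route} is a simple path in $G$ which joins a bulk pair and has at most $1+\sigma$ times the minimal number of hops.

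Let $\lambda_\sigma(n)$ be the largest rate that can be sustained along $\sigma$-routes, under the Protocol Model, by all connected bulk source-destination pairs at once. An upper bound on $\lambda_0(n)$ also bounds the common rate of all $n$ flows under minimum-hop routing. For upper bounds we discard both the interference and the choice of destinations, and consider
\begin{equation}
\Lambda_\sigma(n)=\max\Big\{\sum_\gamma w(\gamma)~:~w\geq0,~\sum_{\gamma\ni z}w(\gamma)\leq1~\textrm{for every node}~z\Big\}~,\label{eq:lp}
\end{equation}
where $\gamma$ ranges over all $\sigma$-routes. This quantity has a finite-time meaning. If nodes send and receive at rate at most one, then at most $2\Lambda_\sigma(n)T$ units of data traverse a $\sigma$-route within any time span $T$.

\subsection{Why Straight Lines Mislead}
Straight routes spread evenly, so that each node relays $\lesssim L$ flows. Minimum-hop routes instead seek out the places where the nodes happen to be well aligned.

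The proof makes this precise as follows. Suppose that the hop count over a distance $s\ll L$ fluctuates by $\Delta$. Moving an endpoint sideways by much less than $\sqrt{s\Delta}$ then hardly matters, so there are only about $L^2/(s\Delta)$ different corridors of length $s$ in $Q$, counting all directions. A long route with few hops must cross its corridors, on average, as fast as the expected optimum. We will show that a corridor can carry only $n^{o(1)}$ units of flow at this speed. Each route uses about $L/s$ corridors, and hence the total flow is $\lesssim L/\Delta$.

\section{A Metric Approach to Hop Counts}\label{sec:metric}
Embed $Q$ in a flat torus of side $nL$, and let the nodes be a Poisson process $\omega$ of intensity $d$ on this torus. With probability at least $c/\sqrt n$ there are exactly $n$ nodes in $Q$, and they are then uniform. Statements which hold w.o.p. thus transfer to the original model.

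Tile the torus by square \textit{cells} with a side in $[0.3,1/3]$. Group them into \textit{blocks} of $\beta\times\beta$ cells, where $\beta=\lceil\log^2n\rceil$, choosing the side so that blocks tile $Q$. The cell corners, at most $n^3$ in number, are the \textit{grid points}. W.o.p. every cell has $\lesssim1$ nodes.

\subsection{The Extended Hop Count}
A \textit{path} is now any finite sequence of points, viewed as a polygonal curve. A step between two nodes at distance at most one is an \textit{edge} and costs $1$. Any other step, from $z$ to $z'$, is a \textit{jump} and costs $\kappa(1+|z-z'|)$. Let $|\gamma|$ be the cost of a path $\gamma$, and let $H(x,y)$ be the minimal cost from $x$ to $y$. The minimizers are called \textit{geodesics}. The metric $H$ does not increase when nodes are added, and
\begin{equation}
|x-y|\leq H(x,y)\leq\kappa(1+|x-y|)~.\label{eq:triv}
\end{equation}

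We record three elementary facts. First, $H(x,y)$ depends only on the nodes within $\kappa(1+|x-y|)$ of $x$. At distances $O(L)$ we may therefore argue in the plane, and $h(\ell)=E[H(x,y)]$ depends only on $\ell=|x-y|$. Second, moving $x$ and $y$ to nearby grid points changes $H$ and $h$ by $O(\kappa)$. Third, if $z_0,\dots,z_m$ lie in this order on a path $\gamma$ starting at $z_0$, then replacing the steps which they cut by jumps gives
\begin{equation}
\sum_{i=1}^mH(z_{i-1},z_i)\leq|\gamma|+3\kappa m~.\label{eq:cut}
\end{equation}

\begin{lemma}{({\sc Jumps})}\label{lem:jumps}
The following hold w.o.p.
\begin{enumerate}
\item[(a)] The jumps of any geodesic lie within $\kappa$ of its endpoints and have total length at most $\kappa$. This remains true if edges may have length up to $1+n^{-100}$.
\item[(b)] A geodesic between two nodes of the same component has no jumps.
\item[(c)] One component of $G$ meets every block of $Q$, and all others have diameter below $2\beta$. Nodes connected in $G$ are at most $\kappa L$ hops apart.
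\end{enumerate}
\end{lemma}

{\sc Proof.}~The expected number of chains of $\beta$ distinct empty cells, each touching the next at a side or corner, is at most $n^3(8e^{-3.6})^\beta$. So w.o.p. there is none. By planar duality, every horizontal or vertical strip of consecutive blocks is then crossed lengthwise by side-adjacent occupied cells. Nodes in equal or side-adjacent cells are neighbors. Moreover, an edge meeting an occupied cell has an endpoint within distance one of every node of that cell.

Call a node \textit{large} if its component has diameter at least $2\beta$. Every block contains a large node. From a large node, some path of edges leaves the surrounding $3\times3$ blocks. It traverses a strip widthwise and is thus attached to the lengthwise crossing of that strip. Crossings of intersecting strips meet. Hence two large nodes $u,v$ are connected inside a union of $C(1+|u-v|)$ blocks. A shortest path inside this union has at most two nodes per cell, and so at most $C\beta^2(1+|u-v|)$ hops. Likewise, any other component has hop diameter at most $C\beta^2<\kappa$. The same argument applies inside $Q$ and gives (c).

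Take a portion of a geodesic with no large node in its interior, having $j\geq1$ jumps of total length $\ell$. It costs at least $\kappa(j+\ell)$ and has diameter at most $\ell+C\beta j$. If both its ends were large, it could be replaced at the smaller cost $C\beta^3(j+\ell)$. This proves (b), and shows that only the initial and final portions contain jumps. Such a portion can be replaced at cost $C\kappa\beta+C\beta^3(j+\ell)$, by jumping to and from nearby large nodes. Therefore $j+\ell\leq C\beta$, which proves (a). The argument is unchanged for the slightly longer edges.~\hfill$\Box$

\subsection{Concentration and Linearity}
The next two lemmas adapt arguments of Kesten~\cite{Kesten}, Talagrand~\cite{Tal} and Alexander~\cite{Alex}.

\begin{lemma}{({\sc Concentration})}\label{lem:conc}
If $1\leq|x-y|=\ell\leq3L$, then $\P\big(|H(x,y)-h(\ell)|>\kappa^2\sqrt\ell\big)\leq e^{-c\kappa}$.
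\end{lemma}

{\sc Proof.}~We use Talagrand's convex distance inequality~\cite{Tal} in the following form. Let $F$ be a function of independent coordinates. Suppose that for each $\omega$ there are $a_i\geq0$ with $\sum a_i^2\leq A^2$, such that $F(\omega')\leq F(\omega)+\sum_{i:\omega_i'\neq\omega_i}a_i$ for all $\omega'$. Then $F$ deviates from its median by $u$ or more with probability at most $4e^{-u^2/4A^2}$.

Take the contents of the cells as coordinates. A geodesic has at most $2\kappa\ell$ nodes, and at most two in any cell. An edge which loses an endpoint costs at most $2\kappa$. We can thus take $a_i=8\kappa$ on the cells containing its nodes, and $a_i=0$ elsewhere. Then $A^2\leq C\kappa^3\ell$, and the median is within $CA$ of the mean.~\hfill$\Box$

\medskip
For $0<\alpha\leq1/2$ and $2\leq R\leq2L$, define
\[
X=\sup_{1\leq|x-y|\leq R}\frac{|H(x,y)-h(|x-y|)|}{|x-y|^\alpha}~,\qquad\mu=\frac{h(R)}{R}\in[1,2\kappa]~.
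\]
The supremum is over the whole torus, and $X\leq n$. A number $t\geq\kappa$ is \textit{admissible} if $\P(X>2t)\leq e^{-\frac12\log^2n}$.

\begin{lemma}{({\sc Linearity})}\label{lem:lin}
Let $t$ be admissible and $1\leq s\leq R$. On the event $\{X\leq2t\}$:
\begin{enumerate}
\item[(a)] If $|x-y|=\ell\leq s$, then $h(\ell)$ and $H(x,y)$ are within $Cts^\alpha$ of $\mu\ell$.
\item[(b)] If $|x-y|\geq\ell\geq0$, then $H(x,y)\geq\mu\ell-Cts^\alpha(1+\ell/s)$.
\item[(c)] If $|x-y|\leq s$ and $ts^\alpha=o(s)$, then every geodesic from $x$ to $y$ stays within $C\sqrt{ts^{1+\alpha}}$ of the segment $[x,y]$.
\end{enumerate}
\end{lemma}

{\sc Proof.}~Put $\phi(\ell)=h(\ell)-\mu\ell$, so that $\phi(R)=0$ and $|\phi|\leq4\kappa$ on $[0,1]$. Let $1\leq u+v\leq R$. On a geodesic between points at distance $u+v$, mark a point at distance $u$ from the start, and then a later point at distance $v$ from that one. Apply Eq.~(\ref{eq:cut}) in any configuration with $X\leq2t$. Together with the subadditivity of $h$, this gives
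\[
|\phi(u+v)-\phi(u)-\phi(v)|\leq Ct(u+v)^\alpha~.
\]
Let $N=\sup_{1\leq\ell\leq R}|\phi(\ell)|/\ell^\alpha$. For $1\leq\ell\leq R/2$ we obtain
\[
|\phi(\ell)|\leq\tfrac12|\phi(2\ell)|+Ct\ell^\alpha\leq(N/\sqrt2+Ct)\ell^\alpha~.
\]
For $\ell>R/2$, the same bound follows from $|\phi(\ell)|\leq|\phi(R-\ell)|+CtR^\alpha$. Hence $N\leq Ct$, which is (a).

For (b), let $k=\lceil\ell/s\rceil$ and mark $k$ successive points on a geodesic, each at distance $\ell/k$ from the previous one. Then use (a) and Eq.~(\ref{eq:cut}). For (c), let $z$ lie on a geodesic. Apply (b) to $(x,z)$ and $(z,y)$, and (a) to $(x,y)$. This gives $|x-z|+|z-y|\leq|x-y|+Cts^\alpha$, an ellipse of the stated width.~\hfill$\Box$

\medskip
By Lemma~\ref{lem:conc} and a union bound over grid points, $t=\kappa^2$ is admissible for $\alpha=1/2$ and $R=2L$. Geodesics between bulk pairs thus stay within $C\kappa L^{3/4}$ of their segments, and hence inside $Q$. By Lemma~\ref{lem:jumps}(b), w.o.p.
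\begin{equation}
H(x,y)~\textrm{is the hop distance in $G$, for all connected bulk pairs}~(x,y)~.\label{eq:bulk}
\end{equation}

\section{Hop-Count Fluctuations}\label{sec:fluct}
Throughout this section, $\alpha\in(0,1/10]$ is fixed and $n^\alpha\leq R\leq L$. We first show that polynomially large fluctuations occur. We then find a scale at which they are common.

\subsection{A Lower Bound}
The Newman--Piza method needs many nodes whose removal raises the hop count. In a dense graph with many ties it is not clear that such nodes exist. We obtain them from the sensitivity of $H$ to the range, which follows from scaling.

We use the Mecke formula~\cite[Chapter 4]{LP}. For $F\geq0$, and with the sum taken over the $k$-tuples $\mathbf v$ of distinct nodes, it states that
\[
E\sum_{\mathbf v}F(\omega\setminus\mathbf v,\mathbf v)=d^k\int E[F(\omega,\mathbf v)]\,\mathrm d\mathbf v~.
\]

\begin{lemma}{({\sc Polynomial Fluctuations})}\label{lem:fluct}
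Every admissible $t$ satisfies $tR^\alpha\gtrsim R^{1/5}$.
\end{lemma}

{\sc Proof.}~\textit{Step 1: increasing the range.} Let $\eps=n^{-100}$. We have $h(R)\geq R$, while $h(\ell)\leq R/2$ for $\ell\leq R/4\kappa$. Along the sequence $R(1+\eps)^{-i}$ we thus find $\ell\in[R/4\kappa,R]$ with
\[
h(\ell)-h(\ell/(1+\eps))\gtrsim\eps R~.
\]
Fix $x,y$ at distance $\ell$ and write $H=H(\omega)$ for $H(x,y)$. Let $H'\leq H$ be the same quantity when edges may have length up to $1+\eps$.

Keep each node with probability $(1+\eps)^{-2}$ and shrink the picture by the factor $1+\eps$. The intensity is again $d$. A geodesic of the shrunken picture scales back to a path for $H'$, and by Lemma~\ref{lem:jumps}(a) its cost grows w.o.p. by at most $\eps\kappa^2$. Hence $E[H']\leq h(\ell/(1+\eps))+2\eps\kappa^2$, and
\begin{equation}
E[H-H']\gtrsim\eps R~.\label{eq:range}
\end{equation}

\textit{Step 2: from the range to the nodes.} We claim that
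\begin{equation}
J:=E\sum_{z\in\omega}\big(H(\omega\setminus z)-H(\omega)\big)\gtrsim R~.\label{eq:J}
\end{equation}
Fix $\eta\in(0,1)$ and let $\delta=n^{-\eta}$. The expected number of simple paths of $m$ edges, all longer than $1-\delta$, is at most $n^3(2\pi d\delta)^m$. Choose a constant $m$ which makes this smaller than $\eps^2$. Call two nodes \textit{critical} if their distance is in $(1,1+\eps]$.

The following events contribute $\lesssim\eps$ to $E[H-H']$, and we discard them:
\begin{itemize}
\item there is such a path of $m$ edges, or Lemma~\ref{lem:jumps}(a) fails;
\item there are two critical pairs, which has probability $O(\eps^2n^7)$;
\item there is exactly one critical pair, and it has a node within $2\kappa$ of $x$ or $y$. This has probability $\lesssim\eps$, and then $H-H'\leq3\kappa$.
\end{itemize}
Outside these events, if $H'<H$, then an $H'$-geodesic passes through the unique critical pair $(u,v_1)$ and continues along ordinary edges through $v_2,\dots,v_{m+1}$. For some $k\leq m$ we have $|v_k-v_{k+1}|\leq1-\delta$.

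Translate $\mathbf v=(v_1,\dots,v_k)$ rigidly by a distance $j\eps$ in the direction of $u-v_1$, where $1\leq j\leq\delta/\eps$. Call the result $\mathbf v^j$. The critical step becomes an edge, and the other steps keep their costs. With $\xi=\omega\setminus\mathbf v$, it follows that
\[
H(\omega)-H'(\omega)\leq H(\xi)-H(\xi\cup\mathbf v^j)~.
\]
Sum over all possible $k$, $u$ and $\mathbf v$, apply the Mecke formula, and average over $j$. As variables, use polar coordinates for $v_1$ about $u$, together with the differences $v_{i+1}-v_i$. The translations move $v_1$ into disjoint annuli, with Jacobian at least $1/2$. Hence
\begin{equation}
E[H-H']\leq\eps n^{o(1)}+\frac{4\eps}{\delta}\sum_{k\leq m}d^k\,E\sum_{u\in\omega}\int\big(H(\omega)-H(\omega\cup\mathbf v)\big)\,\mathrm d\mathbf v~,\label{eq:mecke}
\end{equation}
where the integral is over the chains $u,v_1,\dots,v_k$ with steps of length at most one.

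Write the integrand as a telescoping sum, adding $v_1,\dots,v_k$ one at a time. In the $i$-th term, integrating out $v_{i+1},\dots,v_k$ gives a factor $(\pi d)^{k-i}\lesssim1$. By the Mecke formula, what remains is the sum defining $J$, with each $z$ weighted by the number of simple paths of $i$ edges ending at $z$. These weights are $\lesssim1$ w.o.p., because $i\leq m$. So Eq.~(\ref{eq:mecke}) yields $E[H-H']\lesssim\eps n^\eta(J+1)$. As $\eta$ is arbitrary, Eq.~(\ref{eq:range}) implies Eq.~(\ref{eq:J}).

\textit{Step 3: a covariance bound.} Let $\Delta=tR^\alpha$. We may assume that $\Delta\leq R^{1/5}$. By Lemma~\ref{lem:lin}(c), w.o.p. all geodesics from $x$ to $y$ lie in a fixed region $U$ of area at most $CR\sqrt{R\Delta}$. Removing a node outside $U$ then leaves $H$ unchanged. Let $N_U$ be the number of nodes in $U$. The Mecke formula and the Cauchy--Schwarz inequality give
\[
R\lesssim J=-\mathrm{Cov}(H,N_U)+o(1)\leq C\Delta\sqrt{dR\sqrt{R\Delta}}~,
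\]
since $|H-h(\ell)|\leq2\Delta$ w.o.p. Hence $\Delta^{5/4}\gtrsim R^{1/4}$.~\hfill$\Box$

\subsection{Gates}\label{sec:gates}
We now define the corridors mentioned in Section~\ref{sec:model}. Take an admissible $t$, a scale $1\leq s\leq R$ with $ts^\alpha\lesssim\sqrt s$, and a precision $P$ with $\kappa\leq P\lesssim1$. Set
\[
\Delta=ts^\alpha~,\qquad s'=sP^{-1/\alpha}~,\qquad b=t(s')^\alpha=\Delta/P~,\qquad W=\sqrt{s'b}~.
\]
By Lemma~\ref{lem:fluct}, $t$ is at least a positive power of $n$. Therefore $1\leq b\leq W=o(s')$.

Choose $\lceil4s/W\rceil$ equally spaced unit vectors $e$. For each of them, choose a lattice of centers $p$, with spacing $s'$ along $e$ and $W$ across $e$. The pairs $(u,v)=(p-se/2,\,p+se/2)$ are the \textit{gates}. A path $\pi$ from $z$ to $z'$ \textit{passes} the gate $(u,v)$ if $|u-z|\leq3s'$ and $|z'-v|\leq3s'$. Its \textit{score} is then
\[
S(\pi)=\mu|u-z|+|\pi|+\mu|z'-v|~.
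\]
On $\{X\leq2t\}$, the triangle inequality and Lemma~\ref{lem:lin}(a) give
\begin{equation}
S(\pi)\geq H(u,v)-Cb\geq h(s)-C\Delta~.\label{eq:score}
\end{equation}

\begin{lemma}{({\sc Decomposition})}\label{lem:dec}
On $\{X\leq2t\}$, let $\gamma$ be a path between points at distance $D\in[s,2L]$, and let $m=\lfloor D/s\rfloor$. Then $\gamma$ begins with $m$ consecutive pieces $\pi_i$, each passing a gate assigned to it, such that
\[
\sum_{i=1}^mS(\pi_i)\leq|\gamma|-\mu(D-ms)+C\Delta+C\kappa mb~.
\]
The ends of a piece are at least $s/2$ apart, and their direction is within $W/s$ of that of the gate. If $\gamma$ is a simple path in $G$, then so are its pieces, and pieces assigned to the same gate share no node.
\end{lemma}

{\sc Proof.}~Let $z_0$ be the start of $\gamma$ and $y$ its end. Let $z_i$ be the first point after $z_{i-1}$ at distance $s-2s'$ from it. If this point is inside an edge, move it to the end of that edge. Then $\ell_i=|z_i-z_{i-1}|$ is within one of $s-2s'$, and $z_1,\dots,z_m$ exist. Let $\pi_i$ be the piece from $z_{i-1}$ to $z_i$.

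Assign to $\pi_i$ the nearest direction $e$, and then the center nearest to the midpoint of $[z_{i-1},z_i]$. The vectors $z_{i-1}-u$ and $v-z_i$ have components in $[s'/3,2s']$ along $e$, and at most $W$ across $e$. So $\pi_i$ passes the gate, and
\[
|u-z_{i-1}|+\ell_i+|z_i-v|\leq s+CW^2/s'=s+Cb~.
\]
Thus $S(\pi_i)\leq|\pi_i|+\mu(s-\ell_i)+C\kappa b$.

Cutting a jump adds $\kappa$ to its cost, so $\sum|\pi_i|\leq|\gamma|+\kappa m-H(z_m,y)$. Next, $|z_m-y|\geq\rho:=D-\sum\ell_i$, where $0\leq\rho\leq s+3ms'$. Since $\Delta s'/s\leq b$, Lemma~\ref{lem:lin}(b) gives $H(z_m,y)\geq\mu\rho-C\Delta-Cmb$. Adding these bounds proves the inequality. Finally, only consecutive pieces of a simple path share a node, and they cannot pass the same gate because $s>6s'$.~\hfill$\Box$

\subsection{A Scale with Typical Fluctuations}
Lemma~\ref{lem:fluct} leaves open that the fluctuations which determine $t$ are very rare. We exclude this by showing that, otherwise, they would have no way to build up from smaller scales.

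\begin{lemma}{({\sc Typical Scale})}\label{lem:scale}
There are an admissible $t$, a scale $1\leq s\leq R$, and a number $1\leq K\lesssim1$, such that $\Delta=ts^\alpha\lesssim\sqrt s$ and
\[
E\big|H(u,v)-h(s)\big|\geq\Delta/K\qquad\textrm{for}~|u-v|=s~.
\]
\end{lemma}

{\sc Proof.}~Let $t$ be the largest of $\kappa,2\kappa,4\kappa,\dots$ with $\P(t<X\leq2t)\geq e^{-\log^2n}$. If there were none, then $\kappa$ would be admissible, contrary to Lemma~\ref{lem:fluct}. Since $X\leq n$, maximality makes $t$ admissible. By a union bound, there are grid points $x,y$ at some distance $\ell\leq R$ with
\begin{equation}
\P\big(X\leq2t,~|H(x,y)-h(\ell)|>t\ell^\alpha/2\big)\geq e^{-2\log^2n}~.\label{eq:rare}
\end{equation}
Lemma~\ref{lem:conc} then forces $t\ell^\alpha\leq2\kappa^2\sqrt\ell$. Put
\[
M=\lceil\kappa^{4/\alpha}\rceil~,\qquad s=\ell/M~,\qquad K=M^{5/\alpha}~,
\]
and use gates with precision $P=M$. Suppose that $E|H(u,v)-h(s)|<\Delta/K$. We will contradict Eq.~(\ref{eq:rare}).

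On $\{X\leq2t\}$, a geodesic from $x$ to $y$ stays within $V=C\sqrt{t\ell^{1+\alpha}}$ of $[x,y]$. The gates of its pieces make an angle of at most $CV/s$ with this line, which leaves $CV/W$ directions. For each direction, the centers lie in an aligned rectangle with sides $C\ell$ and $CMV$. Let $\mathcal F$ be the deterministic family of all these gates, together with the $M$ pairs which divide $[x,y]$ equally. Since $(V/W)^2=C(\ell/s')^{1+\alpha}$ and $\ell/s'=M^{1+1/\alpha}$,
\[
|\mathcal F|\leq CM(\ell/s')(V/W)^2\leq M^{4/\alpha}~.
\]

Call $(u,v)\in\mathcal F$ \textit{bad} if $|H(u,v)-h(s)|>b$. By Markov's inequality this has probability at most $M/K$, so the expected number of bad pairs is at most one. Pairs whose first points are mutually more than $4\kappa s$ apart are independent. The probability of having $\lceil\kappa\rceil$ such bad pairs is therefore at most $1/\lceil\kappa\rceil!\leq e^{-\kappa}$. Let $\mathcal E$ be the complementary event. On $\mathcal E$, the first points of all bad pairs are covered by at most $\kappa$ discs of radius $4\kappa s$.

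Now work on $\mathcal E\cap\{X\leq2t\}$. At most $C\kappa^2$ of the pairs dividing $[x,y]$ are bad. As $Mb=\Delta$, the triangle inequality gives
\[
H(x,y)\leq Mh(s)+C\kappa^2\Delta~.
\]
For the reverse bound, decompose a geodesic by Lemma~\ref{lem:dec}. Between its first and last visits to a disc of radius $5\kappa s$, the geodesic costs at most $C\kappa^2s$, by Eq.~(\ref{eq:triv}). So at most $C\kappa^2$ pieces start in such a disc, and at most $C\kappa^3$ pieces have bad gates. By Eq.~(\ref{eq:score}) these score at least $h(s)-C\Delta$, and the others score at least $h(s)-Cb$. Lemma~\ref{lem:dec} now gives $H(x,y)\geq Mh(s)-C\kappa^3\Delta$.

The event $\mathcal E\cap\{X\leq2t\}$ holds w.o.p., so $h(\ell)$ is also within $C\kappa^3\Delta$ of $Mh(s)$. On this event we conclude that
\[
|H(x,y)-h(\ell)|\leq C\kappa^3M^{-\alpha}t\ell^\alpha<t\ell^\alpha/2~.
\]
The probability in Eq.~(\ref{eq:rare}) is thus at most $e^{-\kappa}$, a contradiction.~\hfill$\Box$

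\section{Capacity Bounds}\label{sec:cap}
\subsection{Upper Bounds}
We use the BK inequality for Poisson processes (van den Berg~\cite{vdB}). If $A$ is an increasing event on a bounded region, then the probability that $\omega$ contains $j$ disjoint configurations, each belonging to $A$, is at most $\P(A)^j$.

\begin{theorem}{({\sc Capacity under a Stretch Constraint - Upper Bound})}\label{th:ub}
Assume Eq.~(\ref{eq:d}), let $\sigma=\sigma(n)\in[0,1]$, and put $\bar\sigma=\max\{\sigma,n^{-2/5}\}$. Then w.o.p.
\[
\Lambda_\sigma(n)\lesssim n^{1/2}\bar\sigma^{1/4}\qquad\textrm{and}\qquad\lambda_\sigma(n)\lesssim n^{-1/2}\bar\sigma^{1/4}~.
\]
In particular, $\lambda_0(n)\lesssim n^{-3/5}$.
\end{theorem}

{\sc Proof.}~By Lemma~\ref{lem:jumps}(c) and the Chernoff bound, w.o.p. there are $\gtrsim n$ connected bulk source-destination pairs. It is thus enough to show that $\Lambda_\sigma(n)\lesssim n^{1/2+\alpha}\bar\sigma^{1/4}$ for each fixed $\alpha\in(0,1/10]$.

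Let $R=n^{-\alpha}\bar\sigma^{-5/4}\leq n^{1/2-\alpha}$. Every route has at least $L/\log n$ nodes, so $\Lambda_\sigma(n)\lesssim n^{1/2}$. This settles the case $R<n^\alpha$. Otherwise, take $t$, $s$, $\Delta$ and $K$ from Lemma~\ref{lem:scale}. Let $a=\Delta/4K$ and use gates with precision $P=\kappa^2K$, so that $\kappa b=o(a)$. The number of gates that can be assigned to pieces in $Q$ is
\begin{equation}
N\leq C\,\frac sW\cdot\frac{L^2}{s'W}\lesssim\frac{L^2}{s\Delta}~.\label{eq:N}
\end{equation}

\textit{Step 1: a gate has few disjoint fast paths.} For a gate $(u,v)$, the positive part of $H(u,v)-h(s)$ has mean at least $2a$, and is at most $2\Delta$ w.o.p. Hence
\[
\P\big(H(u,v)>h(s)+a\big)\geq\frac1{9K}~.
\]
Call a path of edges \textit{fast} if it passes the gate with score at most $h(s)+a/2$. The existence of a fast path is an increasing event. By Eq.~(\ref{eq:score}), its probability is at most $1-1/(10K)$. By the BK inequality, w.o.p. none of the $N$ gates has $\lceil\kappa K\rceil$ node-disjoint fast paths.

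Assume this event, and also that $X\leq2t$. Let $q=\lceil\kappa^2K^2\rceil$. Any $q$ node-disjoint paths of edges passing one gate have average score at least
\begin{equation}
h(s)+\frac a2-\frac{C\Delta\kappa K}{q}\geq h(s)+\frac a3~.\label{eq:avg}
\end{equation}

\textit{Step 2: from disjoint paths to flows.} Let $w$ be feasible in Eq.~(\ref{eq:lp}). Decompose every route by Lemma~\ref{lem:dec}, and give each piece the weight of its route. We claim that the pieces assigned to any one gate satisfy
\begin{equation}
\sum_\pi w(\pi)\Big(h(s)+\frac a3-S(\pi)\Big)\leq Cq\Delta~.\label{eq:gate}
\end{equation}
If their total weight is below $q$, this follows from Eq.~(\ref{eq:score}). Otherwise, add a source joined at cost $\mu|u-z|$ to each node $z$ within $3s'$ of $u$. Add a sink at $v$ in the same way, and give edges unit costs and nodes unit capacities. Scaled down to total weight $q$, the pieces form a feasible flow. By the integrality of minimum-cost flows, there are $q$ node-disjoint paths whose average score is at most the weighted average score of the pieces. By Eq.~(\ref{eq:avg}), the sum in Eq.~(\ref{eq:gate}) is then at most zero.

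\textit{Step 3: routes have low scores.} Let $(x,y)$ be a bulk pair at distance $D$, and let $m=\lfloor D/s\rfloor$. Note that $m\gtrsim L/s\gtrsim n^\alpha$. W.o.p., simultaneously for all such pairs,
\begin{equation}
H(x,y)\leq mh(s)+\mu(D-ms)+C\kappa^2\sqrt m\,\Delta~.\label{eq:straight}
\end{equation}
To see this for fixed grid points, divide $[x,y]$ into $m$ segments of length $s$ and a remainder. Lemma~\ref{lem:lin}(a) handles the remainder. The centered costs of the segments may be truncated at $\pm2\Delta$, and they fall into $O(\kappa)$ classes of independent variables. By Hoeffding's inequality, each class sums w.o.p. to at most $\kappa\sqrt m\Delta$. Now take a union bound. Passing from grid points to nodes costs a further $O(\Delta)$.

For a $\sigma$-route, $|\gamma|\leq(1+\sigma)H(x,y)$ by Eq.~(\ref{eq:bulk}). Lemma~\ref{lem:dec} and Eq.~(\ref{eq:straight}) yield
\[
\sum_{i=1}^m\big(S(\pi_i)-h(s)\big)\leq C\sigma\kappa ms+C\kappa^2\sqrt m\,\Delta+C\kappa mb~.
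\]
The last two terms are $o(ma)$. So is the first, because Lemma~\ref{lem:fluct} gives
\[
a/s\gtrsim tR^{\alpha-1}\gtrsim R^{-4/5}=n^{4\alpha/5}\bar\sigma~.
\]
Hence every $\sigma$-route satisfies $\sum_i\big(h(s)+a/3-S(\pi_i)\big)\geq ma/4\gtrsim L\Delta/s$.

\textit{Step 4: summing over the gates.} Adding Eq.~(\ref{eq:gate}) over all gates gives $(L\Delta/s)\sum_\gamma w(\gamma)\lesssim N\Delta$. By Eq.~(\ref{eq:N}) and Lemma~\ref{lem:fluct},
\[
\sum_\gamma w(\gamma)\lesssim\frac L\Delta\leq\frac Lt\lesssim n^{1/2}R^{\alpha-1/5}\leq n^{1/2+\alpha}\bar\sigma^{1/4}~.
\]
None of the events used depends on $w$, so this bounds $\Lambda_\sigma(n)$.~\hfill$\Box$

\medskip
In terms of load, however one minimum-hop path is selected for each connected flow, some node lies on $n^{3/5-o(1)}$ of them. Indeed, giving each bulk path the inverse of the maximal load as its weight is feasible in Eq.~(\ref{eq:lp}). Moreover, dropping a few unlucky flows does not help, since $\Lambda_0(n)$ bounds the total rate of all bulk flows.

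\subsection{Lower Bounds}
A small stretch lets us pin a route to its segment at regular waypoints, which limits how far it can stray toward a highway.

\begin{theorem}{({\sc Capacity under a Stretch Constraint - Lower Bound})}\label{th:lb}
Assume Eq.~(\ref{eq:d}) and let $\sigma=\sigma(n)\in[0,1]$. Then w.o.p.
\[
\lambda_\sigma(n)\gtrsim n^{-1/2}\max\{\sigma,n^{-1/4}\}^{3/2}~.
\]
In particular, $\lambda_0(n)\gtrsim n^{-7/8}$. Moreover, $\lambda_\sigma(n)=n^{-1/2+o(1)}$ w.o.p. if and only if $\sigma=n^{-o(1)}$.
\end{theorem}

{\sc Proof.}~Apply Lemma~\ref{lem:lin} with $\alpha=1/2$, $R=2L$ and $t=\kappa^2$. Let $s=\min\{\kappa^6\sigma^{-2},2L\}$, and take a connected bulk pair $(x,y)$ at distance $D$. If $D\leq s$, use a geodesic. Otherwise, divide $[x,y]$ into $\lceil D/s\rceil$ equal parts. Replace each interior division point by a node within distance $\kappa$ in the component of $x$, which exists by Lemma~\ref{lem:jumps}(c). Join these nodes by geodesics and erase loops.

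The resulting path has no jumps. It stays within $V=C\kappa s^{3/4}$ of $[x,y]$, and so lies in $G$. If $D>s$, Lemma~\ref{lem:lin}(a) shows that its length exceeds $H(x,y)$ by at most $C\kappa^2D/\sqrt s\leq\sigma H(x,y)$. It is thus a $\sigma$-route.

Condition on the nodes and fix a cell. For a source at distance $\rho\geq4V$ from this cell, the route can meet the cell only if the destination lies in a sector of angle $CV/\rho$. This sector meets at most $CL^2V/\rho$ cells of $Q$, so the probability is $\lesssim V/\rho$. Summing over all sources, the expected number of routes meeting the cell is $\lesssim V^2+VL\lesssim VL$. By the Chernoff bound, w.o.p. every cell is met by $\lesssim VL$ routes, each having $\lesssim1$ nodes in it.

As in~\cite{GK}, color the cells periodically with a constant number of colors, so that one node in each cell of a given color can transmit successfully at the same time. Cycling through the colors gives each flow a rate $\gtrsim1/(VL)$, which is the stated bound. The last claim follows by combining it with Theorem~\ref{th:ub}.~\hfill$\Box$

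\section{Application: Empty Buffers and the Choice of Range}\label{sec:app}
We return to the experiment from~\cite{Ciucu}. The range $r^*$ is the smallest one which connects all $n$ source-destination pairs, and all routes are minimum-hop. Buffers start empty, and each source injects on average $\lambda$ packets per time unit. Only nodes with non-empty buffers contend, under one of two protocols:
\begin{enumerate}
\item Slotted Aloha, with the transmission probability $p$ equal to the inverse of the maximal degree.
\item Idealized CSMA/CA without collisions (Durvy~\et~\cite{Durvy}). Backoff and transmission times are exponential with fixed means, and senders within a fixed distance of at least one range block each other.
\end{enumerate}
Given the network, let $1-f(n,T)$ be the expected fraction of non-empty buffers, averaged over $[0,T]$.

\begin{corollary}{({\sc Empty Buffers})}\label{cor:buf}
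With probability tending to one, the network with range $r^*$ has the following property. For every choice of minimum-hop routes and every rate $\lambda$ which it sustains under either protocol,
\[
\lambda\lesssim n^{-3/5}\qquad\textrm{and}\qquad1-f(n,T)\lesssim n^{-1/10}\quad\textrm{for all}~T\geq1~.
\]
\end{corollary}

{\sc Proof.}~With high probability there is an isolated node when $d=40$ (see Penrose~\cite{Penrose}), and all cells of $Q$ are occupied when $d=20\log n$. So $r^*$ lies between the two corresponding ranges. In the unit square, two given distinct pairs of nodes have distances within $n^{-5}$ of each other with probability $O(n^{-5})$. With high probability, therefore, the graph at range $r^*$ equals the graph at the next multiple of $n^{-5}$. A union bound over these multiples extends Theorem~\ref{th:ub}, Lemma~\ref{lem:jumps}(c) and the bound on cell occupancies to $r^*$. This proves the first claim.

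Next, a node with a non-empty buffer completes a transmission within one time unit with conditional probability $\gtrsim1$. For Aloha, cells are cliques, so there are at most $C/p$ interferers and the probability is at least $p(1-p)^{C/p}\gtrsim1$. For CSMA/CA, the node has at most $B\lesssim1$ contenders, of which at most $C$ are active. With probability at least $(c/B)^{C+2}$, within a time $1/B$, the active ones finish, no other contender starts, and the node completes a transmission.

The expected number of transmissions completed in $[0,T+1]$ is hence $\gtrsim nT(1-f(n,T))$. It is also at most $n\lambda(T+1)\kappa L$, because no route has more than $\kappa L$ hops. Thus $1-f(n,T)\lesssim\lambda L\lesssim n^{-1/10}$.~\hfill$\Box$

\medskip
A larger range makes the graph more regular, and one might hope that it removes the loss. It cannot do so before interference causes a polynomial loss of its own.

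\begin{corollary}{({\sc Arbitrary Range})}\label{cor:range}
There is $c>0$ such that, for every deterministic sequence of ranges $r(n)$, with probability tending to one, minimum-hop routing cannot sustain the rate $n^{-1/2-c}$ for all $n$ flows under the Protocol Model.
\end{corollary}

{\sc Proof.}~If $d<40$, there is an isolated node with high probability. Next, there is $\eta\in(0,1)$ such that $\P(\lambda_0(n)>n^{-0.55})\leq1/n$ for all large $n$ and all $d\in[40,n^\eta]$. Otherwise, violations with $\eta=1/2,1/3,\dots$ would form a sequence $d=n^{o(1)}$ contradicting Theorem~\ref{th:ub}.

For $d>n^\eta$ we use the counting argument from~\cite{GK}. At most $C(1+L^2)$ transmissions succeed at once, and each packet of a bulk pair needs at least $\max\{1,L/\log n\}$ of them. The rate is therefore $\lesssim(1+L)/n\lesssim n^{-1/2-\eta/2}$.~\hfill$\Box$

\section{Conclusions}\label{sec:concl}
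Minimum-hop routes in a random network are nearly straight, yet they do not share the capacity of straight routes. For $40\leq nr^2\leq n^{o(1)}$, the rate of the connected bulk flows lies between $n^{-7/8-o(1)}$ and $n^{-3/5+o(1)}$. A stretch as small as $1+1/\log n$ restores the exponent $1/2$, whereas no stretch $1+n^{-c}$ does.

We have not determined the exact exponent. Hop counts over a distance $s$ are conjectured to fluctuate by $s^{1/3}$, and the count from Section~\ref{sec:model} then suggests $\lambda_0(n)=n^{-2/3+o(1)}$. This remains a conjecture. In addition, our $n^{o(1)}$ factors are large. Corollary~\ref{cor:buf} thus establishes the limiting decay suggested by the simulations in~\cite{Ciucu}, but it does not predict their values for $n\leq1000$.

\end{document}
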